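\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\grad}{\nabla}
\newcommand{\flow}{f_{\mathrm{low}}}
\newcommand{\fbest}{f_{\mathrm{best}}}
\newcommand{\Cert}{\mathsf{Certify}}
\newcommand{\Sweep}{\mathsf{Sweep}}
\newcommand{\err}{\mathcal{E}}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

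\title{Optimal Rates for Nonconvex Flat Minima with Several Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent with a local first-order smoothness oracle (LFSO) is known to converge linearly to some extremely flat minima.
The known rates concern objectives that grow like a single power of the distance to their minimizers.
Here we treat objectives that grow at $m$ different scales, in unknown directions which may bend from point to point.
We give a first-order method that stores $\bigO(m)$ vectors and reaches accuracy $\epsilon$ in $\bigO(\log^m(1/\epsilon))$ evaluations, without convexity and without dependence on the dimension.
This extends the global guarantees of LFSO descent from one composite function to sums of them, and from nearly orthogonal consistent $\ell_{2p}$ regression problems to arbitrary ones.
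We also prove that the bound is optimal for deterministic methods in high dimension, and that an LFSO cannot reduce the power of the logarithm.
\end{abstract}

\section{Introduction}
We study first-order methods for the problem
\begin{align}
    f^*=\min_{x\in\R^d} f(x),
\end{align}
where $d$ is large and $f$ may be very flat near its minimizers.
With a fixed stepsize, gradient descent is sublinear even for $f(x)=x^4$.
Berahas, Roberts and Roosta~\cite{BRR} showed that a linear rate can be restored by taking the stepsize from a \emph{local first-order smoothness oracle} (LFSO).
This is a function $L(x,R)$, non-decreasing in $R$, such that
\begin{align}
    |f(y)-f(x)-\grad f(x)^T(y-x)|\leq \frac{L(x,R)}{2}\|y-x\|^2, \qquad \forall y\in B(x,R). \label{eq_lfso}
\end{align}
Their iteration, which we call \emph{LFSO descent}, is $x_{k+1}=x_k-(\eta/L_k)\grad f(x_k)$, where $\eta\in(0,2)$ and $L_k$ is the oracle value for a ball containing the step.
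Their main results are global linear rates for two families.
The first consists of compositions $h(g(x))$, where $g$ is smooth and satisfies the Polyak-\L{}ojasiewicz (PL) inequality, and $h$ is convex and behaves like a power \cite[Theorem 4.5]{BRR}.
The second is $\|Ax-b\|_{2p}^{2p}$, where $A\in\R^{n\times d}$ has full row rank and its condition number satisfies $\kappa(A)^4<n/(n-1)$ \cite[Theorem 5.3]{BRR}.

Both families have only one scale: near the solution set, $f-f^*$ is comparable to one power of the distance to that set.
This is also the setting of the classical linear rates for subgradient methods~\cite{Polyak,Goffin}.
It excludes a function as simple as $(x_2-x_1^2)^2+x_1^6$, whose sublevel set at height $t$ has width of order $t^{1/2}$ and bends by the much larger amount $t^{1/3}$.
It also excludes some inconsistent regression problems, on which LFSO descent is sublinear for every choice of oracle (Example~\ref{ex_slow}).

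Some problems with two scales are well understood locally.
For smooth functions with fourth-order growth, Davis, Drusvyatskiy and Jiang~\cite{DDJ} reach accuracy $\epsilon$ in $\bigO(\log^2(1/\epsilon))$ evaluations by mixing short steps with Polyak steps; see~\cite{DD} for a shorter proof in the convex case.
These methods use $f^*$, and need one more logarithm if only a lower bound is known.
For nonsmooth functions that grow sharply away from a manifold and quadratically along it, Davis and Jiang~\cite{DJ} obtain $\bigO(\log^3(1/\epsilon))$ by averaging gradients so that their normal components cancel.

An arbitrary number of scales is considered by Kelner et al.~\cite{Kelner}.
Their objective is a sum of $m$ smooth, strongly convex functions on unknown orthogonal subspaces.
They give a recursive method whose cost is polylogarithmic in the ratios between the scales, together with a nearly matching lower bound.
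However, the terms must not interact, the subspaces are fixed, and strong convexity rules out flat minima.

Here we allow any number $m$ of scales, with any growth exponents, and we let the corresponding directions interact and bend.
Our main result (Theorem~\ref{thm_main}) is that accuracy $\epsilon$ is reached within
\begin{align}
    \left(C\, m^2\, \mathcal{K}^2 \log(1/\epsilon)\right)^m \label{eq_headline}
\end{align}
evaluations as $\epsilon\to0$, where $C$ is an absolute constant and $\mathcal{K}$ is a condition number that does not involve the ratios between the scales.
The method is not told the directions or $f^*$.
The bound holds from any starting point when the directions do not bend.
Otherwise it holds near the solution set, and under the hypotheses of Corollary~\ref{cor_global} an initial phase of LFSO descent makes it global at an additive cost independent of $\epsilon$.

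In Section~\ref{sec_comp} we recover the linear rate for every objective in \cite[Theorem 4.5]{BRR}, under weaker assumptions and with no oracle.
We then extend it to sums $\sum_{i=1}^m h_i(g_i(x))$ with nonconvex PL functions $g_i$.
In Section~\ref{sec_reg} we obtain global rates for all convex analytic functions with a minimizer.
For $\ell_{2p}$ regression these are $\bigO(\log(1/\epsilon))$ for every consistent system and $\bigO(\log^2(1/\epsilon))$ for every system.
Finally, Section~\ref{sec_lower} shows that \eqref{eq_headline} is optimal in high dimension up to a factor depending only on $m$.
The power $m$ is necessary for any prescribed distinct growth exponents $p_i\geq2$, even given the best possible LFSO.

\section{Algorithmic Framework}
We first define the problem class and then build the method.
Norms are Euclidean, balls are closed, and an \emph{evaluation} means computing $f$ and $\grad f$ at one point.
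We take $f$ to be continuously differentiable, although Theorem~\ref{thm_main} and its proof apply unchanged if $\grad f$ denotes a selection of subgradients.

\begin{definition}\label{def_scales}
The function $f$ has \emph{$m$ scales} on a convex set $\Omega$, with constants $\zeta\in(0,1]$, $\kappa,\chi\geq1$ and $H\geq0$, if the following holds.
There is a map $\Phi=(\Phi_1,\ldots,\Phi_m):\Omega\to\R^{d_1}\times\cdots\times\R^{d_m}$ whose Jacobian $J$ is $H$-Lipschitz and satisfies
\begin{align}
    \|v\|\leq\|J(x)^Tv\|\leq\chi\|v\|,\qquad \forall x\in\Omega,\ \forall v, \label{eq_jac}
\end{align}
and for each $x\in\Omega$ there is a vector $\xi(x)=(\xi_1(x),\ldots,\xi_m(x))$ with
\begin{align}
    \|\grad f(x)-J(x)^T\xi(x)\| &\leq H\,(f(x)-f^*), \label{eq_normal}\\
    \xi(x)^T\Phi(x) &\geq \zeta\,(f(x)-f^*), \label{eq_aim}\\
    \textstyle\sum_{i=1}^m\|\xi_i(x)\|\,\|\Phi_i(x)\| &\leq \kappa\,(f(x)-f^*). \label{eq_block}
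\end{align}
\end{definition}

The map $\Phi$ is a hidden system of coordinates, used only in the analysis, and $\xi$ plays the role of the gradient in these coordinates.
We allow $d_i=0$.
Multiplying $\Phi$ by a constant and dividing $\xi$ by it preserves \eqref{eq_normal}--\eqref{eq_block}, so locally \eqref{eq_jac} only asks that $J$ have full row rank.
The condition number in \eqref{eq_headline} is $\mathcal{K}=\chi\kappa/\zeta$.

\begin{example}\label{ex_model}
Let $\Phi$ be as above and $f(x)=\sum_i a_i\|\Phi_i(x)\|^{p_i}$, with $a_i>0$ and $p_i\geq2$.
Taking $\xi_i=a_ip_i\|\Phi_i\|^{p_i-2}\Phi_i$ gives $m$ scales with $\zeta=1$ and $\kappa=\max_ip_i$, whatever the weights $a_i$.
\end{example}

Two scales are already enough to slow down LFSO descent.

\begin{example}\label{ex_slow}
Consider the $\ell_4$ regression objective $f(x)=(x_1-1)^4+(x_1+1)^4+x_2^4$.
Letting $y\to x$ in \eqref{eq_lfso} shows that every LFSO has $L(x,R)\geq\|\grad^2f(x)\|\geq24$.
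From $(0,1)$, LFSO descent therefore generates points $(0,t_k)$ with $t_k\geq t_{k+1}\geq t_k(1-t_k^2/3)$.
Since $(1-s)^{-2}\leq1+6s$ on $[0,1/3]$, we get $t_{k+1}^{-2}\leq t_k^{-2}+2$.
So the error after $k$ steps is $t_k^4\geq(1+2k)^{-2}$.
\end{example}

Our method works with averages of linearizations of $\log(f-\flow)$, where $\flow<f^*$ is an estimate that it maintains.
Let
\begin{align*}
    w(y):=\frac{\grad f(y)}{f(y)-\flow} \qquad\text{and}\qquad \ell_y(z):=w(y)^T(z-y).
\end{align*}
A \emph{cut} is a convex combination of functions $\ell_y$, and is stored as one vector and one scalar.
We look for cuts that are not very negative on a given ball.
These are accuracy certificates in the sense of~\cite{NOR}.
The next lemma, which is the usual telescoping argument for projection methods, turns certificates for small balls into one for a larger ball.

\begin{lemma}\label{lem_combine}
For $k=0,\ldots,K-1$, let $s_k>0$, let $\ell_k$ be a nonconstant cut with $\ell_k\geq-\theta$ on $B(y_k,s_k)$, and suppose $y_{k+1}=y_k-s_k\grad\ell_k/\|\grad\ell_k\|$.
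Then the convex combination of the $\ell_k$ with weights proportional to $s_k/\|\grad\ell_k\|$ is at least $-\theta$ on $B(y_0,r)$, where
$r=\max\{(\sum_ks_k^2)^{1/2},\ \|y_K-y_0\|/2\}$.
\end{lemma}
\begin{proof}
Since $\ell_k(y_{k+1})\geq-\theta$, for every $z$ we have
\begin{align*}
    \frac{2s_k(\ell_k(z)+\theta)}{\|\grad\ell_k\|}\geq2(y_k-y_{k+1})^T(z-y_{k+1})=s_k^2+\|z-y_{k+1}\|^2-\|z-y_k\|^2.
\end{align*}
The right-hand sides sum to $\sum_ks_k^2+\|z-y_K\|^2-\|z-y_0\|^2$, which is nonnegative on $B(y_0,r)$.
\end{proof}

The method is stated in Algorithm~\ref{alg_main}.
A sweep is normalized gradient descent, in which each gradient is replaced by the gradient of a cut supplied by $\Cert$.
For $j\geq2$, the first loop of $\Cert_j$ moves into the narrow valley that obstructs certification at level $j-1$.
The second loop then enlarges the certified ball geometrically, cancelling the components of the gradient that point across the valley.

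Several ingredients have precedents.
Recursion over the scales is used in~\cite{Kelner}, and geometric cancellation of normal components in~\cite{DJ}.
The update in the second loop is a relaxed form of Haugazeau's projection step~\cite{Haugazeau}, and the halving of $\Delta$ resembles the level method of~\cite{GK}.

\begin{algorithm}[tb]
\begin{algorithmic}[1]
\Require Point $x_0$ with $\grad f(x_0)\neq0$, radius $R>0$, $\zeta\in(0,1]$, and integers $m\geq1$ and $N\geq240/\gamma$, where $\gamma:=\zeta/(8m)$.
\State Set $c=x_0$, $r=R$ and $\Delta=2R\|\grad f(x_0)\|/\zeta$
\Loop
  \State Set $\flow=\fbest-2\Delta$, where $\fbest$ is the least value of $f$ evaluated so far
  \State If $\Sweep_m(c,r)$ fails at a point $y$, set $(c,r)\gets(y,r/2)$; otherwise set $\Delta\gets\Delta/2$
\EndLoop
\Statex
\Statex \textbf{procedure} $\Sweep_j(c,r)$
\State Set $y_0=c$
\For{$k=0,\ldots,N^2-1$}
  \State Set $\ell_k=\Cert_j(y_k,r/N)$; if this call fails, \textbf{fail at} $y_k$
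  \State If $\grad\ell_k=0$, \Return $\ell_k$
  \State Set $y_{k+1}=y_k-(r/N)\grad\ell_k/\|\grad\ell_k\|$, and leave the loop if $\|y_{k+1}-c\|\geq2r$
\EndFor
\State \Return the convex combination of the $\ell_k$ with weights proportional to $1/\|\grad\ell_k\|$
\Statex
\Statex \textbf{procedure} $\Cert_j(x,\sigma)$ \hfill (all variables are local)
\State If $j=1$, \Return $\ell_x$ when $\sigma\|w(x)\|\leq\gamma$, and \textbf{fail} otherwise
\State Set $(c,r)=(x,\sigma)$
\While{$\Sweep_{j-1}(c,r)$ fails at a point $y$} \Comment{first loop}
  \State Set $(c,r)\gets(y,r/2)$
\EndWhile
\State Let $\ell$ be the cut returned by the last sweep
\While{$r<\|c-x\|+\sigma$ and $5\sigma\|\grad\ell\|>\gamma$} \Comment{second loop}
  \State Set $\ell'=\Cert_{j-1}(c-r\grad\ell/\|\grad\ell\|,\ r/N)$; if this call fails, \textbf{fail}
  \State Set $\ell\gets\dfrac{N\|\grad\ell'\|\,\ell+\|\grad\ell\|\,\ell'}{N\|\grad\ell'\|+\|\grad\ell\|}$ and $r\gets r\sqrt{1+N^{-2}}$
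\EndWhile
\State \Return $\ell$
\end{algorithmic}
\caption{Multiscale Gradient Descent.}
\label{alg_main}
\end{algorithm}

The combinations can be accumulated as the cuts arrive, so each level of the recursion stores $\bigO(1)$ vectors.
The output at any time is the best point evaluated.

\section{Convergence Analysis}
Throughout, $\Omega:=B(x_0,4R)$ and $G$ is an upper bound for $\|\grad f\|$ on $\Omega$.
We begin with two lemmas which bound the work done by Algorithm~\ref{alg_main} and do not use Definition~\ref{def_scales}.

\begin{lemma}\label{lem_cert}
Suppose $\flow<f^*$ and $\|w\|\leq W$ on $B(x,10\sigma)$, and let $\Lambda\geq\max\{3,\log_2(\sigma W)\}$.
Then $\Cert_j(x,\sigma)$ has the following properties.
\begin{enumerate}
\item[(a)] Every call $\Cert_i(y,s)$ nested in it has $B(y,10s)\subseteq B(x,10\sigma)$.
\item[(b)] Any cut that it returns is at least $-j\gamma$ on $B(x,\sigma)$.
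\item[(c)] It does not fail if $\sigma W\leq\gamma$.
\item[(d)] It uses at most $(3N^2\Lambda)^{j-1}$ evaluations.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $j$, the case $j=1$ being immediate.
A sweep only calls $\Cert$ at points of $B(c,2r)$, so the first loop maintains $\|c-x\|\leq4(\sigma-r)$.
Hence the body of the second loop is only executed when $r<5\sigma$.
Every call $\Cert_{j-1}(y,s)$ thus has $\|y-x\|\leq9\sigma$ and $s\leq5\sigma/N\leq\sigma/10$.
This gives (a), and lets us apply the induction hypothesis to these calls.

By Lemma~\ref{lem_combine}, we have $\ell\geq-(j-1)\gamma$ on $B(c,r)$ throughout the second loop.
(Each update is the case $K=2$ with radii $r$ and $r/N$, and a constant cut is valid on every ball.)
On exit, either $B(x,\sigma)\subseteq B(c,r)$, or $|\ell-\ell(c)|\leq\gamma$ on $B(c,5\sigma)\supseteq B(x,\sigma)$.
This gives (b).
If $\sigma W\leq\gamma$, the first sweep succeeds and the second loop is skipped, which gives (c).

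If $t\geq1$ sweeps fail, then $2^{1-t}\sigma W/N>\gamma$ by (c), so $2^t<\sigma W/120$ and $t\leq\Lambda-6$.
The second loop starts from $r=2^{-t}\sigma$, and $r$ at least doubles every $2N^2$ passes.
So, also when $t=0$, the number of calls to $\Cert_{j-1}$ is at most $(t+1)N^2+2(t+3)N^2\leq3N^2\Lambda$.
\end{proof}

\begin{lemma}\label{lem_outer}
Suppose $f(x_0)-f^*\leq2R\|\grad f(x_0)\|/\zeta$.
Suppose also that, as long as $\flow<f^*$ has held in all iterations so far, each successful sweep in the main loop evaluates a point $y$ with
\begin{align}
    f(y)-f^*\leq\tfrac14(f(y)-\flow). \label{eq_progress}
\end{align}
Then, for any $\epsilon\in(0,GR]$, Algorithm~\ref{alg_main} achieves $\fbest-f^*\leq\epsilon$ within $(3N^2\Lambda)^m$ evaluations, where
\begin{align}
    \Lambda:=3+\log_2\frac{GR}{\zeta\epsilon}. \label{eq_Lambda}
\end{align}
\end{lemma}
\begin{proof}
The main loop maintains $\|c-x_0\|\leq4(R-r)$, so every call $\Cert_j(x,\sigma)$ has $\sigma\leq R/N$ and $B(x,10\sigma)\subseteq\Omega$.
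Inequality \eqref{eq_progress} reads $\frac34f(y)+\frac14\fbest-f^*\leq\Delta/2$.
By induction, $\fbest-f^*\leq\Delta$ and $\flow\leq f^*-\Delta$ at the start of each iteration.
While $\Delta>\epsilon$ we may therefore use Lemma~\ref{lem_cert} with $W=G/\epsilon$.
During this time at most $\Lambda-1$ sweeps succeed, by the initial value of $\Delta$, and at most $\Lambda$ fail, by part (c).
Each uses at most $N^2(3N^2\Lambda)^{m-1}$ evaluations by part (d).
\end{proof}

\subsection{Convergence Rate}

\begin{assumption}\label{ass_main}
The function $f$ has $m$ scales on $\Omega=B(x_0,4R)$, and
\begin{align*}
    \|\Phi(x_0)\|\leq R,\qquad N\geq\frac{240\chi\kappa}{\gamma},\qquad HR\leq\frac{\gamma}{4(15N)^m}.
\end{align*}
\end{assumption}

The last condition does not involve $\epsilon$, and places no restriction on $R$ when $H=0$.
In the next two lemmas, Assumption~\ref{ass_main} holds, $\flow<f^*$, and the calls are those made by Algorithm~\ref{alg_main}.

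Let $\hat w(y):=\xi(y)/(f(y)-\flow)$.
To each cut $\ell=\sum_k\lambda_k\ell_{y_k}$ we associate its counterpart in the hidden coordinates,
$\hat\ell(z):=\sum_k\lambda_k\hat w(y_k)^T(z-\Phi(y_k))$.
We measure the discrepancy between them by
\begin{align*}
    D_\ell:=\ell-\hat\ell\circ\Phi,\qquad \err(\ell,x):=|D_\ell(x)|+8R\|\grad D_\ell(x)\|.
\end{align*}
A single vector $w(y)$ can be as large as $G/\epsilon$, so curvature could make this discrepancy enormous.
The key point is that the algorithm only moves a cut over a long distance after making its gradient correspondingly small.

\begin{lemma}\label{lem_curv}
If $\ell$ is returned by a sweep with center $c$, or is held in the second loop of $\Cert$ with center $c$, then $\err(\ell,c)\leq\gamma/2$.
\end{lemma}
\begin{proof}
Let $x,x'\in\Omega$ and $t=\|x'-x\|\leq8R$.
Since $\grad D_\ell$ is $H\|\grad\hat\ell\|$-Lipschitz, we have $\err(\ell,x')\leq2\err(\ell,x)+12HR\,t\|\grad\hat\ell\|$.
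By \eqref{eq_jac}, $t\|\grad\hat\ell\|\leq t\|J(x)^T\grad\hat\ell\|\leq t\|\grad\ell\|+\err(\ell,x)$.
As $12HR\leq1$, this gives
\begin{align}
    \err(\ell,x')\leq3\,\err(\ell,x)+12HR\,\|x'-x\|\,\|\grad\ell\|. \label{eq_transport}
\end{align}
Let $\Theta_j:=(15N)^{j-1}$.
We show by induction that any cut returned by $\Cert_j(x,\sigma)$ satisfies
\begin{align}
    1+\ell(x)\leq\Theta_j \qquad\text{and}\qquad \err(\ell,x)\leq15HR\,\Theta_j. \label{eq_induct}
\end{align}
For $j=1$ we have $\ell(x)=D_\ell(x)=0$, and $\|\grad D_\ell(x)\|\leq H$ by \eqref{eq_normal}.

Suppose \eqref{eq_induct} holds for some $j\leq m$, and let $\ell$ be returned by $\Sweep_j$ or held in the second loop of $\Cert_{j+1}$, with center $c$.
Then $\ell$ is a convex combination of cuts $\ell'$ returned by calls $\Cert_j(y,s)$ with $\|y-c\|\leq2Ns$.
Since $\ell'\geq-1$ on $B(y,s)$, we have $s\|\grad\ell'\|\leq1+\ell'(y)\leq\Theta_j$, and so $\|y-c\|\,\|\grad\ell'\|\leq2N\Theta_j$.
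Applying \eqref{eq_transport} to each $\ell'$ and averaging, we get
\begin{align}
    1+\ell(c)\leq3N\Theta_j \qquad\text{and}\qquad \err(\ell,c)\leq(45+24N)HR\,\Theta_j\leq25NHR\,\Theta_j. \label{eq_center}
\end{align}
When $\Cert_{j+1}(x,\sigma)$ returns, either $5\sigma\|\grad\ell\|\leq\gamma$, or $r\geq\sigma$ and $r\|\grad\ell\|\leq1+\ell(c)$.
Since $\|x-c\|\leq4\sigma$, in both cases $\|x-c\|\,\|\grad\ell\|\leq12N\Theta_j$.
Hence $1+\ell(x)\leq15N\Theta_j$, and \eqref{eq_transport} gives $\err(\ell,x)\leq(75+144)NHR\,\Theta_j\leq15HR\,\Theta_{j+1}$.
This completes the induction.
The result follows from \eqref{eq_center}, as $25NHR\,\Theta_m\leq2HR(15N)^m\leq\gamma/2$.
\end{proof}

Next we show that a failure at level $j$ can only occur where $j$ blocks of $\Phi$ are small.
For $I\subseteq\{1,\ldots,m\}$, let $\Phi_I=(\Phi_i)_{i\in I}$ have Jacobian $J_I$, and define $\delta_j(x):=\min_{|I|=j}\|\Phi_I(x)\|$.

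\begin{lemma}\label{lem_fail}
If $\Cert_j(x,\sigma)$ fails, then $\delta_j(x)\leq N\sigma/6$.
\end{lemma}
\begin{proof}
If $j=1$, then $\gamma<\sigma\|w(x)\|\leq\sigma\chi\|\hat w(x)\|+\sigma H$, where $\sigma H\leq\gamma/2$.
By \eqref{eq_block} we have $\|\hat w(x)\|\delta_1(x)\leq\kappa$, so $\delta_1(x)\leq2\chi\kappa\sigma/\gamma\leq N\sigma/6$.

Now let $j\geq2$ and assume the result for $j-1$.
Consider the variables at the moment of failure, and write $u=\grad\ell/\|\grad\ell\|$ and $y=c-ru$.
Since the second loop was entered, at least one sweep failed.
So $\Cert_{j-1}$ failed at $c$ with a radius at most $2r/N$, and it has just failed at $y$ with radius $r/N$.
Hence there are sets $I$ and $I'$ of size $j-1$ with
\begin{align}
    \|\Phi_I(c)\|\leq r/3\qquad\text{and}\qquad\|\Phi_{I'}(y)\|\leq r/6<\sigma. \label{eq_two_fail}
\end{align}
In particular $\|\Phi_I(x)\|\leq6\chi\sigma$, because $\Phi$ is $\chi$-Lipschitz, $\|c-x\|\leq4\sigma$ and $r<5\sigma$.

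Suppose for a contradiction that $\delta_j(x)>N\sigma/6$.
Then for all $i\notin I$ and $z\in B(x,10\sigma)$,
\begin{align}
    \|\Phi_i(z)\|\geq\delta_j(x)-\|\Phi_I(x)\|-10\chi\sigma\geq N\sigma/12. \label{eq_thick}
\end{align}
Taking $z=y$ shows that $I'=I$.
Expanding $\Phi_I(y)$ about $c$ and using \eqref{eq_two_fail}, we get $\|J_I(c)u\|\leq1/2+Hr/2\leq3/4$.
All singular values of $J_I(c)$ are at least $1$, so the component of $u$ in its row space has norm at most $3/4$.
Thus $\|\Pi u\|\geq1/2$, where $\Pi$ is the orthogonal projection onto $\ker J_I(c)$.

The cut $\ell$ is built from evaluations in $B(x,10\sigma)$.
By \eqref{eq_block} and \eqref{eq_thick}, the blocks of $\grad\hat\ell$ outside $I$ have total norm at most $12\kappa/(N\sigma)$.
Since $\Pi J_I(c)^T=0$, Lemma~\ref{lem_curv} gives
\begin{align*}
    \tfrac12\|\grad\ell\|\leq\|\Pi\grad\ell\|\leq\|\Pi J(c)^T\grad\hat\ell\|+\|\grad D_\ell(c)\|\leq\frac{12\chi\kappa}{N\sigma}+\frac{\gamma}{16R}\leq\frac{\gamma}{20\sigma}+\frac{\gamma}{20\sigma}.
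\end{align*}
So $5\sigma\|\grad\ell\|\leq\gamma$, which contradicts the condition of the second loop.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm_main}
Suppose Assumption~\ref{ass_main} holds and $\epsilon\in(0,GR]$.
Then Algorithm~\ref{alg_main} finds a point with $f(x)-f^*\leq\epsilon$ within
\begin{align*}
    \left[3N^2\left(3+\log_2\frac{GR}{\zeta\epsilon}\right)\right]^m
\end{align*}
evaluations.
The smallest admissible $N$ is $\lceil1920\,m\chi\kappa/\zeta\rceil$.
\end{theorem}
\begin{proof}
We check the hypotheses of Lemma~\ref{lem_outer}.
By \eqref{eq_jac}--\eqref{eq_aim},
\begin{align*}
    \zeta(f(x_0)-f^*)\leq R\|\xi(x_0)\|\leq R\|\grad f(x_0)\|+HR\,(f(x_0)-f^*),
\end{align*}
and $HR\leq\zeta/2$ gives the first hypothesis.
(It also shows that $x_0$ is optimal if $\grad f(x_0)=0$.)

As long as $\flow<f^*$, the main loop maintains $\|\Phi(c)\|\leq r$.
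Indeed, a failure at $y$ implies $\|\Phi(y)\|=\delta_m(y)\leq r/6$ by Lemma~\ref{lem_fail}.
Now suppose $\Sweep_m(c,r)$ returns $\ell$, so that $\ell\geq-m\gamma$ on $B(c,r)$ by Lemmas~\ref{lem_combine} and~\ref{lem_cert}.
By \eqref{eq_jac} there is a $v$ with $J(c)v=-\Phi(c)$ and $\|v\|\leq r$.
Then Lemma~\ref{lem_curv} gives
\begin{align*}
    \hat\ell(0)=\hat\ell(\Phi(c))+\grad\hat\ell^{\,T}J(c)v\geq\ell(c+v)-\err(\ell,c)\geq-2m\gamma=-\zeta/4.
\end{align*}
Hence $\hat w(y)^T\Phi(y)\leq\zeta/4$ for some evaluated point $y$, and \eqref{eq_progress} follows from \eqref{eq_aim}.
\end{proof}

\subsection{Global Convergence}
If $H=0$, Theorem~\ref{thm_main} is already a global result.
If $H>0$, we first run LFSO descent until the gradient is small.

\begin{corollary}\label{cor_global}
Let LFSO descent start from $x_{\mathrm{in}}$ with $\eta=1$ and oracle values $L_k\leq\bar L$, and let $X=\{x:f(x)\leq f(x_{\mathrm{in}})\}$.
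Suppose there is a $\tau>0$ such that Assumption~\ref{ass_main} holds, with fixed constants and a fixed $G$, for every $x_0\in X$ with $\|\grad f(x_0)\|\leq\tau$.
If we switch to Algorithm~\ref{alg_main} at the first such iterate, then accuracy $\epsilon\in(0,GR]$ is reached within
\begin{align*}
    2\bar L\,(f(x_{\mathrm{in}})-f^*)/\tau^2+(3N^2\Lambda)^m
\end{align*}
evaluations, with $\Lambda$ as in \eqref{eq_Lambda}.

Moreover, let $S$ be the set of stationary points in $X$.
Suitable $\tau$ and constants exist if $X$ is bounded and every point of $S$ is the center of a ball on which $f$ has $m$ scales, with $\Phi$ vanishing at the points of $S$ in that ball.
\end{corollary}
\begin{proof}
By \cite[Lemma 3.2]{BRR}, each step of LFSO descent decreases $f$ by at least $\|\grad f(x_k)\|^2/(2L_k)$.
Together with Theorem~\ref{thm_main}, this gives the bound.

For the second claim, cover the compact set $S$ by finitely many of the given balls, each shrunk to half its radius, and take the worst of their constants.
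Choose $N$, and then $R$, to satisfy the last two conditions of Assumption~\ref{ass_main}, with $5R$ smaller than each half-radius.
By compactness there is a $\tau>0$ such that any $x_0\in X$ with $\|\grad f(x_0)\|\leq\tau$ lies within $R/\chi$ of $S$.
Then $B(x_0,4R)$ lies in one of the balls, and $\|\Phi(x_0)\|\leq R$.
\end{proof}

For instance, suppose the bounds on $J$ in Example~\ref{ex_model} hold on all of $\R^d$.
Then $\|\grad f\|\geq\max_ia_ip_i\|\Phi_i\|^{p_i-1}$, so $\tau$, $R$ and $G$ can be chosen in terms of $a_i$, $p_i$, $\chi$ and $H$ alone.

\begin{remark}
The parameters need not be known.
Enumerate all rational choices of $(m,N,\zeta,R,\tau)$, run the $i$th with a fraction $2^{-i}$ of the evaluations, and abandon a run if it meets a point with $f(y)\leq\flow$.
This needs more storage, but it multiplies the bound for any valid choice in the list by a factor depending only on its position.
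\end{remark}

\section{Global Rates for Compositions of Functions}\label{sec_comp}
We now return to the first family from~\cite{BRR}, and allow several terms.

\begin{assumption}\label{ass_comp}
We have $f(x)=\sum_{i=1}^mh_i(g_i(x))$, where:
\begin{itemize}
\item Each $g_i:\R^d\to[0,\infty)$ has an $L_g$-Lipschitz gradient and satisfies the PL inequality $\|\grad g_i\|^2\geq2\mu_gg_i$, with $0<\mu_g\leq L_g$, and the $g_i$ have a common zero.
\item Each $h_i$ is continuously differentiable and strictly increasing with $h_i(0)=0$, and for every $T>0$ there is a $Q$ such that $h_i(t)\leq th_i'(t)\leq Qh_i(t)$ on $[0,T]$.
\end{itemize}
\end{assumption}

Here $f^*=0$.
Up to an additive constant, the case $m=1$ contains every objective in \cite[Theorem 4.5]{BRR}: convexity of $h$ gives $h(t)\leq th'(t)$, and $h'(t)=\Theta(t^p)$ gives $Q$.
We do not need second derivatives, convexity of $h$ or monotonicity of $h''$.
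For this case a direct argument avoids both the initial phase and the oracle.

\begin{theorem}\label{thm_one}
Suppose Assumption~\ref{ass_comp} holds with $m=1$.
Let $R\geq\sqrt{2g(x_0)/\mu_g}$, let $Q$ correspond to $T=\max_\Omega g$, and set $\zeta=\mu_g/L_g$, $\kappa=Q\sqrt{L_g/\mu_g}$ and $N=\lceil240\kappa/\gamma\rceil$.
Then Algorithm~\ref{alg_main} reaches accuracy $\epsilon\in(0,GR]$ within $3N^2\Lambda$ evaluations, with $\Lambda$ as in \eqref{eq_Lambda}.
\end{theorem}
\begin{proof}
Let $\rho:=\sqrt{2g/\mu_g}$.
From $2\mu_gg\leq\|\grad g\|^2\leq2L_gg$ and $\grad f=h'(g)\grad g$, we get
\begin{align}
    2f\leq\rho\,\|\grad f\|\leq2\kappa f \qquad\text{on }\Omega. \label{eq_rho}
\end{align}
The left inequality gives the first hypothesis of Lemma~\ref{lem_outer}.
Write $s=r/N$.
If a sweep fails at $y$, then $s\|\grad f(y)\|>\gamma f(y)$, so $\rho(y)\leq2\kappa s/\gamma\leq r/2$.
Hence the main loop maintains $\rho(c)\leq r$.

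Consider a successful sweep.
If it meets a zero gradient, then \eqref{eq_progress} holds by \eqref{eq_rho}.
Otherwise it takes at least $2N$ steps of length $s$ in the direction $-\grad g$.
A step from $y$ to $y^+$ with $\|\grad g(y)\|\geq L_gs$ satisfies $g(y^+)\leq g(y)-s\|\grad g(y)\|/2$.
This gives $\rho(y^+)^2\leq\rho(y)^2-s\rho(y)$, and so $\rho(y^+)<\rho(y)-s/2$.
Since $\rho(c)\leq Ns$, the first $2N$ steps cannot all be of this kind.
So some $y$ at which $\Cert_1$ succeeded has $\|\grad g(y)\|<L_gs$, and then
\begin{align*}
    \gamma(f(y)-\flow)\geq s\|\grad f(y)\|\geq h'(g(y))\|\grad g(y)\|^2/L_g\geq2\zeta f(y).
\end{align*}
This implies \eqref{eq_progress}.
\end{proof}

Since $h(t)\geq h(T)(t/T)^Q$ on $[0,T]$, the values of $g$ and $\|\grad f\|$ at the best point also tend to zero R-linearly.
For several terms, we ask that the zero sets of the $g_i$ meet transversally.

\begin{theorem}\label{thm_sum}
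Suppose Assumption~\ref{ass_comp} holds and each $g_i$ has a locally Lipschitz Hessian.
Let $\bar x$ be a common zero at which the ranges of $\grad^2g_1(\bar x),\ldots,\grad^2g_m(\bar x)$ are linearly independent subspaces.
Then $f$ has $m$ scales on a ball around $\bar x$, with $\Phi$ vanishing at all common zeros.

Consequently, if the initial sublevel set is bounded, all its stationary points are of this kind, and the oracle values are bounded, then the method of Corollary~\ref{cor_global} needs $\bigO(\log^m(1/\epsilon))$ evaluations.
\end{theorem}
\begin{proof}
Expanding the PL inequality along an eigenvector shows that, at any zero of $g_i$, each eigenvalue of $\grad^2g_i$ is either $0$ or at least $\mu_g$ (as observed in~\cite{RB}).
So $\grad^2g_i$ has constant rank on the zeros of $g_i$ near $\bar x$.
Let the columns of $U_i$ be an orthonormal basis for the range of $\grad^2g_i(\bar x)$, and set $\Phi_i:=U_i^T\grad g_i$.
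Then $J_i^T=(\grad^2g_i)U_i$, and independence of the ranges shows that $J$ has full row rank near $\bar x$.

Given $x$ near $\bar x$, let $y$ be a nearest zero of $g_i$ and $\delta=\|x-y\|$.
The PL inequality implies quadratic growth \cite[Theorem 2]{Karimi}, that is, $\delta^2=\bigO(g_i(x))$.
The range of $J_i(y)^T$ is contained in that of $\grad^2g_i(y)$ and has the same dimension.
Hence $\grad^2g_i(y)(x-y)=J_i(y)^Tv_i$ for some $v_i=\bigO(\delta)$.
Taylor expansion about $y$ gives
\begin{align*}
    \grad g_i(x)=J_i(x)^Tv_i+\bigO(\delta^2),\qquad v_i^T\Phi_i(x)=2g_i(x)+\bigO(\delta^3),\qquad\|v_i\|\,\|\Phi_i(x)\|=\bigO(\delta^2).
\end{align*}
Set $\xi_i=h_i'(g_i(x))v_i$.
Multiplying these estimates by $h_i'(g_i(x))$, summing over $i$ and using $h_i(t)\leq th_i'(t)\leq Qh_i(t)$ gives \eqref{eq_normal}--\eqref{eq_block} on a small ball.
\end{proof}

Definition~\ref{def_scales} also covers objectives that are not presented as sums.

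\begin{example}
Let $f$ be $C^\infty$, and suppose its minimizers near $\bar x$ form a smooth manifold $S$ on which $\grad^2f$ has constant rank.
Suppose, as in~\cite{DDJ}, that $f-f^*\geq a\operatorname{dist}(\cdot,S)^4$ with $a>0$.
The Morse lemma with parameters \cite[Lemma C.6.1]{Hormander} gives local coordinates with $f-f^*=\|z_1\|^2+\psi(y)$ and $\grad^2\psi(0)=0$.
We may take $y=(z_2,s)$ with $S=\{z_1=0,\ z_2=0\}$.
The second derivatives of $\psi$ vanish on $S$ by the rank condition, and the third derivatives vanish there because $\psi\geq0$.
So $\psi$ is a quartic form in $z_2$ whose coefficients are smooth functions of $(z_2,s)$, and
\begin{align*}
    \grad_s\psi=\bigO(\|z_2\|^4),\qquad z_2^T\grad_{z_2}\psi=4\psi+\bigO(\|z_2\|^5),\qquad\grad_{z_2}\psi=\bigO(\|z_2\|^3).
\end{align*}
As $\|z_2\|^4=\bigO(\psi)$, the choices $\Phi=(z_1,z_2)$ and $\xi=(2z_1,\grad_{z_2}\psi)$ show that $f$ has two scales.
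Theorem~\ref{thm_main} gives the local rate $\bigO(\log^2(1/\epsilon))$ of~\cite{DDJ} in function value, without knowledge of $f^*$.
\end{example}

\section{Global Rates for Linear Regression}\label{sec_reg}
We treat regression as a special case of convex analytic minimization, for which $\Phi$ can be taken affine.
Let $P_1,\ldots,P_m$ be the orthogonal projections onto mutually orthogonal subspaces, let $P=\sum_iP_i$, and for $1\leq p_1<\cdots<p_m$ define
\begin{align}
    \nu(x):=\max_i\|P_i(x-x^*)\|^{p_i}. \label{eq_nu}
\end{align}

\begin{lemma}\label{lem_growth}
Suppose $f$ is convex, $\|P(x_0-x^*)\|\leq R$, and there are $C_1,C_2>0$ with
\begin{align}
    C_1\nu(x)\leq f(x)-f^*\leq C_2\nu(x)\qquad\text{whenever }\|P(x-x^*)\|\leq10R. \label{eq_sandwich}
\end{align}
Then $f$ has $m$ scales on $\Omega$ with $\|\Phi(x_0)\|\leq R$, $H=0$, $\zeta=\chi=1$ and $\kappa=2^{p_m}C_2/C_1$.
We may take $G=C_2\max_i(10R)^{p_i}/(5R)$.
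\end{lemma}
\begin{proof}
Take $\Phi_i(x)=P_i(x-x^*)$ and $\xi_i=P_i\grad f$, in orthonormal coordinates.
For $x\in\Omega$, $f$ is bounded on $x+\ker P$, so $\grad f(x)$ is orthogonal to $\ker P$ and \eqref{eq_normal} holds.
Convexity gives \eqref{eq_aim}.
Choose $v=Pv$ so that $P_iv$ has norm $\|\Phi_i(x)\|$ and points along $P_i\grad f(x)$.
The left-hand side of \eqref{eq_block} is then
\begin{align*}
    \grad f(x)^Tv\leq f(x+v)-f^*\leq C_22^{p_m}\nu(x)\leq\kappa(f(x)-f^*).
\end{align*}
Taking instead $v$ of length $5R$ along $\grad f(x)$ gives the value of $G$.
\end{proof}

The next lemma is essentially due to Schulz~\cite{Schulz}, and we include a proof for completeness.
By the \emph{orders} of $f$ at $x^*$ we mean the finite orders of vanishing at $t=0$ of $f(x^*+tv)-f^*$, as $v$ ranges over $\R^d$.

\begin{lemma}\label{lem_schulz}
Let $f$ be nonconstant, convex and real analytic, with a minimizer $x^*$.
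Then $f$ has finitely many orders $p_1<\cdots<p_m$, and there are projections $P_i$ such that for every $R$, \eqref{eq_sandwich} holds with some $C_1,C_2>0$.
\end{lemma}
\begin{proof}
Take $x^*=0$ and $f^*=0$.
By convexity, the sets $W_k=\{v:f(tv)=\bigO(|t|^k)\text{ as }t\to0\}$ form a decreasing sequence of subspaces, so there are finitely many orders.
Let $P_i$ project onto $V_i=W_{p_i}\cap W_{p_i+1}^\perp$.
By analyticity $f$ vanishes on $\ker P=\bigcap_kW_k$, so $f=f\circ P$ by convexity, and we may assume that $P$ is the identity.

On $V_i$, the leading Taylor term of $f$ has degree $p_i$ and is positive away from $0$.
Hence $f(x)\leq\max_if(mP_ix)=\bigO(\nu(x))$ near $0$.
Let $M_t=\sum_it^{1/p_i}P_i$, so that $\nu(M_tx)=t\nu(x)$ and $f(M_tx)/t$ stays bounded as $t\to0^+$.
When the Taylor series of $f(M_tx)/t$ is grouped by powers of $t$, the negative powers must therefore vanish.
So $f(M_tx)/t$ converges locally uniformly to a convex polynomial $q\geq0$, which satisfies $q(M_tx)=tq(x)$ and is positive on each $V_i\setminus\{0\}$.

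The zero set of $q$ is convex and algebraic and contains $0$, so it is a subspace.
It is invariant under $M_t$, so it is the sum of its intersections with the eigenspaces $V_i$, which are trivial.
Thus $q>0$ on the compact set $\{\nu=1\}$, and the lower bound in \eqref{eq_sandwich} holds near $0$.
Then $f>0$ away from $0$ by convexity, and compactness extends both bounds to any ball.
\end{proof}

\begin{theorem}\label{thm_reg}
Let $f$ be convex and real analytic, with $m\geq1$ orders at a minimizer.
From any $x_0$, Algorithm~\ref{alg_main} with suitable $R$ and $N$ reaches accuracy $\epsilon$ in $\bigO(\log^m(1/\epsilon))$ evaluations.

In particular, let $f(x)=\|Ax-b\|_{2p}^{2p}$ with any nonzero $A\in\R^{n\times d}$, any $b\in\R^n$ and any integer $p\geq1$.
Then $m\leq2$.
If $Ax=b$ is consistent, then $m=1$ and we may take $\kappa=2p\,n^{1/2-1/(2p)}\kappa(A)$, where $\kappa(A)$ is the ratio of the largest to the smallest nonzero singular value.
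\end{theorem}
\begin{proof}
The first claim follows from Theorem~\ref{thm_main} and Lemmas~\ref{lem_growth} and~\ref{lem_schulz}.
For regression, fix $v$.
If $(Av)_i\neq0$ for some $i$ with $(Ax^*-b)_i\neq0$, then the order along $v$ is $2$.
Otherwise $f(x^*+tv)-f^*=t^{2p}\|Av\|_{2p}^{2p}$.
So the only possible orders are $2$ and $2p$, and only $2p$ occurs for a consistent system.
In that case $P$ projects onto the row space of $A$, and \eqref{eq_block} follows by multiplying the bounds
\begin{align*}
    \|\grad f(x)\|\leq2p\|A\|\,\|Ax-b\|_{2p}^{2p-1},\qquad
    \|P(x-x^*)\|\leq\frac{\kappa(A)}{\|A\|}\,n^{1/2-1/(2p)}\|Ax-b\|_{2p}. &\qedhere
\end{align*}
\end{proof}

This gives an R-linear rate for the problems in \cite[Theorem 5.3]{BRR} with no condition on the shape, rank or conditioning of $A$.

\section{Lower Bounds}\label{sec_lower}
We now show that Theorem~\ref{thm_main} cannot be improved in high dimension, even for convex functions.
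A deterministic method may choose each query point as an arbitrary function of the previous answers, and its output counts as a query.

\begin{theorem}\label{thm_lower}
The following hold for every deterministic method, provided $d$ is sufficiently large in terms of $\epsilon$ and the other parameters.
\begin{enumerate}
\item[(a)] Let $2\leq p_1<\cdots<p_m$, and let $\epsilon$ be sufficiently small.
There is a convex $f$ with a Lipschitz gradient such that, for some $\nu$ of the form \eqref{eq_nu} with $\|x^*\|\leq1/10$,
\begin{align}
    \min\{1,\nu\}\leq f\leq2\cdot96^{p_m}\,\nu, \label{eq_hard}
\end{align}
and $f>\epsilon$ at the first $c_0\ln^m(1/\epsilon)$ queries, where $c_0>0$ depends only on the $p_i$.
This remains true if a query at $x$ also returns the smallest LFSO $L(x,\cdot)$.
\item[(b)] Let $\kappa\geq48$ and $\epsilon\leq\kappa^{-2m}$.
There is a convex, $1$-Lipschitz $f$ with $f^*=0$ which has $m$ scales on $\R^d$, with constants $\kappa$, $\zeta=\chi=1$ and $H=0$ and with $\|\Phi(0)\|\leq1$, such that $f>\epsilon$ at the first $\left(\kappa^2\ln(1/\epsilon)/(600m)\right)^m$ queries.
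\end{enumerate}
\end{theorem}

By Lemma~\ref{lem_growth} with $R=1/10$, the worst-case complexity of the class in (a) is thus $\Theta(\log^m(1/\epsilon))$.
Part (b) matches Theorem~\ref{thm_main} in both $\kappa$ and $\epsilon$, up to a factor $(Cm^3)^m$.
A product of $m$ logarithms already appears in the lower bound of~\cite{Kelner} for strongly convex objectives with widely separated scales.
We use a different construction, which allows prescribed growth exponents and gives the factor $\kappa^{2m}$.

Fix $\alpha\in(0,1/4]$, $q=\sqrt{1-\alpha^2}$ and positive integers $n_1,\ldots,n_m$, and let $K=\prod_in_i$.
A \emph{chain} of length $n$ is a space with an orthonormal basis $b^0,\ldots,b^{n-1},v^n$, in which we define the unit vectors $v^l=\alpha b^l+qv^{l+1}$ for $l=n-1,\ldots,0$.
We identify the times $k=0,\ldots,K-1$ with the tuples $(k_m,\ldots,k_1)$, $0\leq k_i<n_i$, in lexicographic order.
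Let $V_i$ be an orthogonal sum of chains of length $n_i$, one for each prefix $(k_m,\ldots,k_{i+1})$.
Let $V$ be the orthogonal sum of the $V_i$, with projections $P_i$.

At time $k$, let $b_i$ and $v_i$ be the vectors $b^{k_i}$ and $v^{k_i}$ of the current chain of $V_i$, and let $\beta_i=q^{n_i+k_i}$.
Let $Z_k$ be spanned by all earlier chains of each $V_i$, together with the vectors $b^l$, $l<k_i$, of the current chains.
Define $e_1=b_1$, $e_i=b_i+\beta_{i-1}v_{i-1}$ for $i\geq2$, and
\begin{align*}
    S_k:=Z_k+\operatorname{span}(e_2,\ldots,e_m),\qquad T_k:=S_k+\operatorname{span}(e_1).
\end{align*}
Then $T_k\subseteq S_{k+1}$.
Indeed, if $k_i$ is the digit that increases, then $e_1,\ldots,e_i\in Z_{k+1}$, the vector $e_{i+1}$ changes by $-\alpha\beta_ib_i\in Z_{k+1}$, and the later ones do not change.

Finally, let $x^*=q^{n_m}v^0$ in the single chain of $V_m$, so that $x^*\in Z_k+\operatorname{span}(v_m)$ at all times.
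Every $S_k$ is orthogonal to the last vector $v^{n_m}$ of this chain, and so
\begin{align}
    \|P_m(x-x^*)\|\geq q^{2n_m},\qquad\forall x\in S_k. \label{eq_far}
\end{align}
For $0<\rho_1\leq\cdots\leq\rho_m$, we use the dual pair of norms $\|u\|_\rho=\max_i\|P_iu\|/\rho_i$ and $\|a\|_\rho^*=\sum_i\rho_i\|P_ia\|$.
The next lemma says that any gradient can be imitated on $S_k$ by a gradient of comparable size in $T_k$.

\begin{lemma}\label{lem_imitate}
Suppose that for some $j\in\{1,\ldots,m\}$,
\begin{align}
    5\rho_i\leq\alpha q^{2n_i}\rho_{i+1}\quad\text{for }i<j,\qquad\text{and}\qquad\rho_i\geq q^{n_i}\rho_{i+1}\quad\text{for }j<i<m. \label{eq_gaps}
\end{align}
Then for every $a\in V$ and every $k$ there is an $a^k\in T_k$ with $\|a^k\|_\rho^*\leq(6/\alpha)\|a\|_\rho^*$ such that $a^k-a$ is orthogonal to $S_k$, and also to $x^*$ if $j=m$.
\end{lemma}
\begin{proof}
Let $Y=S_k$ if $j<m$, and $Y=S_k+\operatorname{span}(v_m)$ if $j=m$.
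Suppose $u\in Y$ satisfies $|e^Tu|\leq\|e\|_\rho^*$ for all $e\in T_k$.
We claim that $\|u\|_\rho\leq6/\alpha$.

Write $u=u_0+\sum_i(c_ib_i+z_iv_i)$ with $u_0\in Z_k$, where $c_1=0$, $z_i=\beta_ic_{i+1}$ for $i<m$, and $z_m=0$ if $j<m$.
Taking $e=P_iu_0\in Z_k$ gives $\|P_iu_0\|\leq\rho_i$.
Taking $e=e_i$ gives, with $\beta_0=c_0=0$,
\begin{align}
    \left|(1+\beta_{i-1}^2)c_i+\alpha z_i+\alpha\beta_{i-1}c_{i-1}\right|\leq2\rho_i. \label{eq_tridiag}
\end{align}
For $i\leq j$ we argue by induction.
If $|c_{i-1}|,|c_i|\leq\rho_i$, then \eqref{eq_tridiag} gives $\alpha|z_i|\leq5\rho_i$.
If also $i<j$, then $|c_{i+1}|=|z_i|/\beta_i\leq\rho_{i+1}$ by \eqref{eq_gaps}.
So $|c_i|\leq\rho_i$ and $|z_i|\leq5\rho_i/\alpha$ for all $i\leq j$.

If $j<m$, let $\bar c=\max_{i>j}|c_i|/\rho_i$.
By \eqref{eq_gaps}, $|z_i|\leq\bar c\rho_i$ for $i>j$.
At the maximizing index, \eqref{eq_tridiag} gives $\bar c\leq2+\alpha\bar c+\alpha\max\{1,\bar c\}$, so $\bar c\leq4$.
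In all cases $\|P_iu\|\leq\rho_i+|c_i|+|z_i|\leq6\rho_i/\alpha$, which proves the claim.

By the claim and homogeneity, the compact convex set $\{e\in T_k:\|e\|_\rho^*\leq(6/\alpha)\|a\|_\rho^*\}$ has support function at least $\|a\|_\rho^*\|u\|_\rho\geq a^Tu$ at each $u\in Y$.
Hence its projection onto $Y$ contains the projection of $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_lower}]
Both parts use the following construction.
Let $\phi$ be the supremum of a family of affine functions $\ell$ on $V$, and suppose $\phi$ has a positive lower bound on $\bigcup_kS_k$.
For each $\ell$ and $k$, let $\ell^k$ be an affine function that equals $\ell$ on $S_k$ and has gradient in $T_k$.
Suppose all these functions have a common Lipschitz constant, and set
\begin{align*}
    \psi:=\max\Big\{\phi,\ \max_{0\leq k<K}\ \sup_\ell\ (2-k/K)\,\ell^k\Big\}.
\end{align*}
On $S_k$, the term with index $k'\geq k$ equals $(2-k'/K)\phi$.
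So the term with index $k$ exceeds $\phi$ and all later terms by at least $\phi/K$.
Hence there is a $\delta>0$ such that, within distance $\delta$ of $S_k$, only terms with index at most $k$ are active.
All subgradients of $\psi$ in the interior of this neighborhood lie in $T_k$.

\emph{The function for (a).}
Take $\alpha=1/4$.
Let $\omega_i=1/p_i-1/p_{i+1}$ for $i<m$ and $\omega_m=1/p_m$, so $0<\omega_i\leq1/2$.
Let $M=\lceil3/\min_i\omega_i\rceil$ and $n_i=M^{i-1}n$, where $n$ is the largest integer with $q^{2n_mp_m}>\epsilon$.
For small $\epsilon$ we have $q^n\leq10^{-4}$ and $K\geq n^m\geq c_0\ln^m(1/\epsilon)$.
We use the family
\begin{align*}
    \ell(x)=t\left(a^T(x-x^*)-1\right),\qquad 0<t\leq1,\quad\rho_i=t^{1/p_i},\quad\|a\|_\rho^*\leq2.
\end{align*}
Its supremum satisfies $\phi\geq0$, and taking $t=\min\{1,\nu(x)\}$ shows that $\phi\geq\min\{1,\nu\}$.
By \eqref{eq_far}, $\min\{1,\nu\}>\epsilon$ on every $S_k$.

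Given $t=q^\theta$, let $j$ be the least index with $\theta<n_{j+1}$, where $n_{m+1}=\infty$.
Then $t^{\omega_i}\leq q^{3n_i}$ for $i<j$, and $t^{\omega_i}\geq q^{n_i/2}$ for $i>j$.
Since $\rho_i/\rho_{i+1}=t^{\omega_i}$, this gives \eqref{eq_gaps}.
If $j<m$, it also gives $\|x^*\|_\rho\leq q^{n_m/2}\leq1/100$.
So the vector $a^k$ from Lemma~\ref{lem_imitate} has $\|a^k\|_\rho^*\leq48$ and $|(a^k-a)^Tx^*|\leq1/2$.
The function $\ell^k(x):=\ell(x)+t(a^k-a)^Tx$ is $48$-Lipschitz, as $t\leq\rho_1$, and
\begin{align*}
    \ell^k(x)\leq\tfrac t2\left(96\|x-x^*\|_\rho-1\right)\leq\tfrac12\,96^{p_m}\nu(x),
\end{align*}
where we used $s-1\leq s^{p_i}$ for $s\geq0$.
The same bounds hold for $\ell$, so $\psi\leq96^{p_m}\nu$.

We smooth $\psi$ by setting $f_0(x):=2\min_y\{\psi(y)+\|x-y\|^2/(2\lambda)\}$, with $0<\lambda\leq1/32$ and $96\lambda<\delta$.
This Moreau envelope is convex, has a Lipschitz gradient, and satisfies $f_0\leq2\psi$.
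Also $\grad f_0(x)\in2\,\partial\psi(y)$ for a point $y$ with $\|y-x\|\leq96\lambda$, so $\grad f_0(x)\in T_k$ for $x\in S_k$.
For the lower bound in \eqref{eq_hard}, let $t=\min\{1,\nu(x)\}>0$ and pick $i$ with $\|P_i(x-x^*)\|\geq\rho_i$.
If $\|y-x\|\leq\rho_i/4$, then $\psi(y)\geq\phi(y)\geq t/2$.
Otherwise $\|x-y\|^2/(2\lambda)\geq\rho_i^2\geq t$.
So $f_0(x)\geq t$.

\emph{The function for (b).}
Take $\alpha=12/\kappa$, $n_i=n:=\lceil\kappa^2\ln(1/\epsilon)/(600m)\rceil$ and $\rho_i=(\alpha q^{2n}/5)^{m-i}$, so \eqref{eq_gaps} holds with $j=m$.
We use $\ell(x)=a^T(x-x^*)$ with $\|a\|_\rho^*\leq1$, and $\ell^k(x)=(a^k)^T(x-x^*)$.
Then $\psi(x)\geq\phi(x)=\|x-x^*\|_\rho$, $\psi(x^*)=0$, and every subgradient $\xi$ of $\psi$ has $\|\xi\|_\rho^*\leq\kappa$.
Hence
\begin{align*}
    \textstyle\sum_i\|P_i\xi\|\,\|P_i(x-x^*)\|\leq\|\xi\|_\rho^*\,\|x-x^*\|_\rho\leq\kappa\,\psi(x).
\end{align*}
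So $f_0:=\rho_1\psi/\kappa$ is $1$-Lipschitz and has $m$ scales with the stated constants.
The quantity rounded up to obtain $n$ exceeds $29$, which gives $2\alpha^2nm<\frac12\ln(1/\epsilon)$.
By \eqref{eq_far}, on every $S_k$ we have $f_0\geq(q^{2n}/\kappa)^m\geq\kappa^{-m}e^{-2\alpha^2nm}>\epsilon$.

\emph{Hiding the function.}
In both cases, $f_0>\epsilon$ and $\grad f_0\in T_k\subseteq S_{k+1}$ on $S_k$, where $S_K:=V$.
We finish with the standard resisting rotation~\cite{NY}.
Let $d\geq\dim V+K$ and $f(x)=f_0(U^Tx)$, for a linear isometry $U:V\to\R^d$ that is initially defined only on $S_0$.
When the method makes its query $x_k$, we extend $U$ from $S_k$ to $S_{k+1}$ so that the image of $S_{k+1}\cap S_k^\perp$ is orthogonal to $x_0,\ldots,x_k$.
Then $U^Tx_k\in S_k$, and the answers $f_0(U^Tx_k)$ and $U\grad f_0(U^Tx_k)$ do not depend on later extensions.
Neither does the smallest LFSO of $f$ at $x_k$, since it equals that of $f_0$ at $U^Tx_k$.
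So the answers are consistent with the final $f$, and $f(x_k)>\epsilon$ for all $k<K$.
\end{proof}

We stress that the hard instances depend on $\epsilon$, as do their dimension and, in (a), the Lipschitz constant of the gradient.
Theorem~\ref{thm_lower} does not exclude faster rates in fixed dimension, or under uniform bounds on higher derivatives.

\section{Conclusions and Future Work}
We have shown that the dimension-free cost of reaching a flat minimum with $m$ scales is $\Theta(\log^m(1/\epsilon))$, and that bending the valleys of the objective does not change this order.
The linear rates of~\cite{BRR} correspond to $m=1$.
The same method gives global rates for sums of nonconvex compositions, for convex analytic functions and for every $\ell_{2p}$ regression problem.

Our numerical constants are large, and we make no claim about practical performance.
Natural next questions are whether the radius allowed by Assumption~\ref{ass_main} can be made polynomial in $m$ when $H>0$, whether smoothness at each scale reduces $\kappa^{2m}$ to $\kappa^m$, and whether the lower bounds extend to randomized methods.

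\end{document}
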